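# THE METROPOLIS ALGORITHM ON THE SQUARE LATTICE IS UNIVERSAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\beta$ above Onsager's critical value. We show that any irreducible Metropolis–Hastings chain described by small circuits, however nonlocal its moves, is imitated by single spin flips in a polynomially larger Ising model on the square lattice. The couplings and fields vary from site to site, take both signs, and are bounded by $\beta$. The target is preserved up to a small error, the normalizing constant up to a known factor and a small error, and the relaxation time up to polynomial factors. Consequently spin flips match every importance sampler described by a small circuit, with polynomial overhead. Under the cryptographic assumption SXDH, the converse is false.

## 1. Introduction

Let $w:\{0,1\}^d\to[0,1]$ be a weight function with support $\mathcal X$. Put $Z=\sum_x w(x)$ and $\pi=w/Z$. There are two standard ways to estimate averages under $\pi$, and we take each in a general form.

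*Metropolis.* From $x$, draw $r\in\{0,1\}^k$ with probability $q_x(r)$. Compute $(x',r')=\iota(x,r)$, where $\iota$ is an involution. Move to $x'$ with probability

$$\min\left(1,\frac{w(x')q_{x'}(r')}{w(x)q_x(r)}\right).\tag{1.1}$$

This formulation goes back to Tierney [22]. The usual chain with proposal $K$ has $q_x(y)=K(x,y)$ and $\iota(x,y)=(y,x)$.

For a string $p$, let $q_x(p)$ be the chance that $r$ begins with $p$. The scheme has *size* $T$ if $d,k\le T$, one point of $\mathcal X$ is given, and Boolean circuits with at most $T$ gates compute $\iota$, $w(x)$ and $q_x(p)$. Numbers are binary fractions with at most $T$ digits. We assume $|\mathcal X|\ge2$. The *relaxation time* is $\tau=1/(1-\lambda_1)$, with $\lambda_1$ the second largest eigenvalue. The asymptotic variance of the average of $f$ along the chain is at most $2\tau\operatorname{Var}_\pi(f)$.

*Importance sampling.* Use fair coins to generate a point $X$ and a weight $Y\ge0$ with

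$$E\,Yf(X)=(EY)\sum_x f(x)\pi(x)\quad\text{for all }f,\tag{1.2}$$

where $EY$ is a known multiple of $Z$. Weighted averages of independent runs estimate means, and the average weight estimates $Z$. Ordinary, sequential and annealed importance sampling all satisfy (1.2).

Bassetti and Diaconis [3] asked which of the two procedures is better. They diagonalized several chains and found, in most cases, that Metropolis does about as well or much better. Liu [15] had treated independent proposals. Franks and Vihola [10] bound one asymptotic variance by the other when the weights are bounded, and give examples in which either method wins by an arbitrary factor. Chatterjee and Diaconis [8] determine the sample size for independent importance sampling.

These results concern a fixed proposal. In the hypercube example of [3], importance sampling becomes perfect once its parameter is changed. This leaves open whether either method can do something that no version of the other can.

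We address that question using a very restricted kind of Metropolis chain. An *Ising model of strength $\beta$* is a probability

$$\nu(s)=Z_\nu^{-1}\exp\Big(\sum_{u\sim v}J_{uv}s_us_v+\sum_u h_us_u\Big),\qquad |J_{uv}|,|h_u|\le\beta,$$

on spins $s_u=\pm1$ indexed by a rectangle in $\mathbb Z^2$. Its *spin-flip chain* picks a uniform site, proposes a fair random sign there, and applies the Metropolis rule. Write $\tau_\nu$ for its relaxation time. We identify signs with bits.

**THEOREM 1.1.** *Fix $\beta>\beta_c=\frac12\log(1+\sqrt2)$. There are a constant $C$ and a deterministic algorithm with the following property. Given an irreducible Metropolis scheme of size $T\ge2$, it produces in time $T^C$ an Ising model $\nu$ of strength $\beta$, disjoint sets of sites $U_1,\dots,U_d$, and a number $c$, such that:*

(a) *under $\nu$, the vector of majority signs in $U_1,\dots,U_d$ has law within $1/T$ of $\pi$ in total variation;*

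(b) $|\log Z_\nu-\log Z-c|\le 1/T$;

(c) $T^{-C}\tau\le\tau_\nu\le T^C\tau$.

Greater accuracy is obtained by increasing $T$. No bound on $\tau$ is assumed. The new model has many auxiliary spins, and $C$ is large. Two consequences compare the methods.

**COROLLARY 1.2.** *Fix $\beta>\beta_c$. Suppose a circuit of size $T$ maps fair bits to a pair $(X,Y)$ satisfying (1.2), with $0\le Y\le1$. Suppose the mean $\bar Y$ of $N$ independent weights satisfies $E|\bar Y/EY-1|\le\theta\le\frac12$. Then there is an Ising model of strength $\beta$ on $T^{O(1)}$ sites, with majority signs within $\theta+1/T$ of $\pi$, for which*

$$\tau_\nu\le T^{O(1)}N.$$

*It can be built in polynomial time from the circuit, one run with $Y>0$, and a power of two in $[N\,EY,\,2N\,EY]$.*

**COROLLARY 1.3.** *Assume SXDH, stated in Section 6. Fix $\beta>\beta_c$ and $\epsilon>0$. Consider the Ising models of strength $\beta$ on $n$ sites whose spin-flip chain has mixing time at most $n^{1+\epsilon}$ from every start. No randomized polynomial-time algorithm estimates $\log Z_\nu$ within $n^{1-\epsilon}$, with probability $3/4$, for all these models. In particular, no polynomial-time importance sampling method estimates $Z_\nu$ within a constant factor from polynomially many runs on all of them.*

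The closest earlier work concerns equilibrium. De las Cuevas and Cubitt [9] showed that the planar Ising model with fields reproduces the low energy levels and partition functions of other spin systems. Bogdanov, Mossel and Vadhan [7] encoded circuits in Markov random fields. Such encodings do not control relaxation times, because changing one input of an encoded circuit can require crossing a high barrier. Bhatnagar, Bogdanov and Mossel [6] studied the complexity of diagnosing convergence for general chains given by circuits.

We borrow several devices. These are the walk on partial samples of Sinclair and Jerrum [20], computation by Brownian motion as in Bennett [4], and gadgets whose terminals are nearly independent given a phase, due to Sly [21]. Goldberg, Jerrum and McQuillan [11] used such gadgets, of logarithmic width, in the plane. The main new step is in Section 4. The weight is split into many mild factors, and each is computed on its own copy of the input by a circuit that can be switched off.

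Section 2 collects variance bounds. Section 3 reduces a general scheme to local moves on a hypercube. Section 4 passes to the square lattice, and Section 5 brings the couplings down to $\beta$. Section 6 proves the corollaries.

## 2. Variance bounds

A *network* is a finite connected graph with positive weights $W$ on its vertices. Put

$$\mathcal D(f)=\sum_{\text{edges }\{x,y\}}\min(W(x),W(y))\,(f(x)-f(y))^2 .$$

Let $P$ be the least constant such that $\min_c\sum_xW(x)(f(x)-c)^2\le P\,\mathcal D(f)$ for all $f$. Scaling $W$ does not change $P$. Unless we say otherwise, bit strings are adjacent when they differ in one place. For an Ising model on $n$ sites,

$$\tau_\nu=2nP.\tag{2.1}$$

**LEMMA 2.1.** (a) *Multiplying the weights by factors in $[a,b]$ changes $P$ by a factor of at most $b/a$.*

(b) *Map a network with degrees at most $\Delta$ onto a graph, sending neighbors to equal or neighboring vertices. Give each image vertex the total weight of its fiber. Then the image has constant at most $\Delta P$.*

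(c) *Adjoining independent fair bits changes $P$ to $\max(P,\frac12)$.*

*Proof.* Part (a) is immediate. For (b), lift a function from the image. The sum of $\min(W(x),W(y))$ over edges between two fibers is at most $\Delta$ times the smaller fiber weight. Part (c) is the usual tensorization of variance. □

**LEMMA 2.2.** *Suppose the degrees are at most $\Delta$, and every $x$ outside a set $G$ has a neighbor of weight at least $4\Delta W(x)$. Then for all $f$ and $c$,*

$$\sum_xW(x)(f(x)-c)^2\le8\mathcal D(f)+3\sum_{x\in G}W(x)(f(x)-c)^2 .$$

*Proof.* Choose such a neighbor $\Phi x$. Iterating $\Phi$ leads from $x$ to some $x^*\in G$. The vertices reaching $z$ in exactly $j$ steps have total weight at most $4^{-j}W(z)$. By Cauchy–Schwarz,

$$(f(x)-f(x^*))^2\le\sum_{j\ge0}2^{j+1}\big(f(\Phi^jx)-f(\Phi^{j+1}x)\big)^2,$$

where the sum stops at $x^*$. Hence $\sum W(x)(f(x)-f(x^*))^2\le4\mathcal D(f)$. Also $\sum W(x)(f(x^*)-c)^2\le\frac43\sum_GW(x)(f(x)-c)^2$. Add these bounds and double. □

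**LEMMA 2.3.** *Split $n$ bits into visible bits $x_i$ and hidden groups $y_j$. Suppose the weight has the form $W_0(x)\prod_j\psi_j(x_{N_j},y_j)$, with each $N_j$ nonempty. Let the block $B_i$ consist of $x_i$ and all groups with $i\in N_j$. Suppose every conditional law of a block, given all other bits, has constant at most $Q$. If the marginal law of $x$ has constant $P_0$, then*

$$P\le nQ(1+2P_0).$$

*Proof.* Normalize the weights. Let $V_i$ be the expected variance of $f$ given the bits outside $B_i$, so that $V_i\le Q\mathcal D(f)$. The groups are independent given $x$, and each lies in a block. Thus $E\operatorname{Var}(f\mid x)\le n\max_iV_i$.

Put $g=E(f\mid x)$, and let $x_{-i}$ denote the visible bits other than $x_i$. Given $x_{-i}$, the block $B_i$ is independent of the remaining groups. Convexity of variance gives $E\operatorname{Var}(g\mid x_{-i})\le V_i$. Since $\min(p,1-p)\le2p(1-p)$, we get $\operatorname{Var}g\le2P_0\sum_iV_i$. □

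The next lemma supplies values of $Q$. Both arguments are standard; compare [20] and [5].

**LEMMA 2.4.** (a) *Consider a positive probability on $n$ ordered bits. Suppose that, given any initial segment, possibly empty, the remaining bits all vanish with chance at least $\delta$. Then $P\le n/\delta$.*

(b) *Consider $n$ ordered Ising spins on any graph, with arbitrary fields. Suppose the sum of $|J_{uv}|$ between each initial segment and its complement is at most $B$. Then $P\le ne^{4B}$.*

*Proof.* For (a), join $x$ to $0$ by erasing its bits from last to first. Each edge is used only by strings with one specified prefix. Both ends of the edge have probability at least $\delta$ times that of the prefix. Cauchy–Schwarz gives $E(f-f(0))^2\le(n/\delta)\mathcal D(f)$.

For (b), join $x$ to $y$ by changing spins in order. Each state $z$ on the path is a prefix of $y$ followed by a suffix of $x$. Let $z'$ be the complementary hybrid. Then $\nu(x)\nu(y)\le e^{4B}\nu(z)\nu(z')$. A directed edge of the path, together with $z'$ at either of its ends, determines $(x,y)$. So the pairs using that edge have mass at most $e^{4B}$ times the smaller of its end weights. Apply Cauchy–Schwarz again. □

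From now on $T$ is larger than a suitable constant, and $\eta=T^{-2}$. We write "poly" for a quantity bounded by $T^C$, and $A\approx B$ for $A/B=1+O(\eta)$. Constants may depend on $\beta$.

Each network below has $d$ output bits. One network *imitates* another if a description of it, and a number $c$, can be computed in time poly, and:

- the laws of the outputs differ by $O(\eta)$ in total variation;
- the logarithms of the total weights differ by $c+O(\eta)$;
- the values of $1+P$ agree up to a factor poly.

Imitation is preserved under a bounded number of compositions.

## 3. The hypercube

First we spread each proposal over many steps. Form a network with vertices $v=(x,p)$, where $p$ is a string of length at most $k$ and

$$\omega(v)=w(x)q_x(p)>0.$$

Join $(x,p)$ to $(x,p0)$ and $(x,p1)$. For strings of full length, join $(x,r)$ to $\iota(x,r)$. Omit loops and edges to points of weight zero. The output is $x$, which has law $\pi$. The total weight is $(k+1)Z$, and the degrees are at most three.

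**PROPOSITION 3.1.** *For this network, $(k+1)\tau\le P\le2k(k+1)(1+3\tau)$.*

*Proof.* By (1.1), if $f$ depends only on $x$, then $\mathcal D(f)$ is $Z$ times the Dirichlet form of the Metropolis chain. This gives the lower bound.

For general $F$, put $f(x,p)=F(x,\emptyset)$. Let $\mathcal D'$ be the part of $\mathcal D$ carried by tree edges. The descendants of a vertex at a given depth have the same total weight as that vertex. So at each depth $j$,

$$\sum_{x,\ |p|=j}\omega(x,p)\,(F-f)^2(x,p)\le k\mathcal D'(F).$$

Using this with $j=k$, at both ends of each remaining edge, gives $\mathcal D(f)\le3k\mathcal D(F)$. Now sum $(F-c)^2\le2(F-f)^2+2(f-c)^2$ over the $k+1$ depths. □

Label the vertices by strings of length $a=4T$ that begin with $x$. Their weights lie in $[2^{-a},1]$, and one vertex $v_0$ is known.

**PROPOSITION 3.2.** *This network is imitated by a weight $W:\{0,1\}^m\to(0,1]$, computable in time poly, with $m\le\mathrm{poly}$. Neighboring weights have ratio at most $\Lambda\le\mathrm{poly}$, and $-\log W\le\mathrm{poly}$. The outputs are the first $d$ coordinates.*

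*Proof.* There are explicit binary codes of constant rate that correct a fixed positive fraction of errors in polynomial time [14]. Choose one, and prefix each codeword by its message. Call the result $\Gamma(v)$, and put

$$\phi(v)=(\Gamma(v),\Gamma(v),\Gamma(v))\in\{0,1\}^m .$$

Each of these three parts can be decoded from $t=\lceil\delta m\rceil$ errors, where $\delta>0$ is fixed. Distinct codewords are more than $2t$ apart.

Let $\rho$ be the least power of two above $m/\eta$. Since $T$ is large, $\rho^{-t}\le16^{-m}$. Call the vertices and edges of the old network *cells*. To each cell $e$ attach a set $S_e$ and a height $\omega_e$.

- For a vertex $v$, take $S_v=\{\phi(v)\}$ and $\omega_v=\omega(v)$.
- For an edge $e=\{u,v\}$, with $u<v$ lexicographically, let $S_e$ be the path from $\phi(u)$ to $\phi(v)$ that changes bits from left to right. Take $\omega_e=\min(\omega(u),\omega(v))/\rho$.

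A vertex counts as its own end. In every point of $S_e$, at least two of the three parts are exact codewords of ends of $e$. In particular, a point lies on at most nine of the paths. Define

$$W(z)=\max_e\ \omega_e\,\rho^{-L_e\operatorname{dist}(z,S_e)},\tag{3.1}$$

where $L_{v_0}=1$ and $L_e=L=\lceil2/\delta\rceil$ for all other cells. We may take $\Lambda=\rho^L$.

The cell $v_0$ gives $W\ge\rho^{-2m}$. Other cells farther than $t$ from $z$ therefore play no role. Those within distance $t$ are found by decoding the three parts of $z$ and listing the cells at the resulting vertices. Hence $W$ is computable in time poly.

Clearly $W(\phi(v))\ge\omega(v)$. Bounding the maximum in (3.1) by a sum gives

$$\sum_zW(z)\le(1+\rho^{-1})^m\Big(1+\frac{3(m+1)}{\rho}\Big)\sum_v\omega(v)\approx\sum_v\omega(v).$$

This proves the claims about total weight and outputs. It remains to compare the constants $P$. Write $\mathcal D_0$ for the old Dirichlet form.

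*Upper bound.* Let $G$ be the set of $z$ for which some maximizing cell in (3.1) has $z\in S_e$. From any other point, a step toward a maximizing cell multiplies $W$ by at least $\rho\ge4m$. Lemma 2.2 gives

$$\sum_zW(z)(F(z)-c)^2\le8\mathcal D(F)+3\sum_e\omega_e\sum_{z\in S_e}(F(z)-c)^2.\tag{3.2}$$

Put $f=F\circ\phi$. For an edge $e$, let $I_e$ be the sum of the squared increments of $F$ along $S_e$. Then $\sum_e\omega_eI_e\le9\mathcal D(F)$, and so $\mathcal D_0(f)\le9m\rho\,\mathcal D(F)$. If $u$ is an end of $e$ and $z\in S_e$, then

$$(F(z)-c)^2\le2mI_e+2(f(u)-c)^2.$$

Thus (3.2) is at most poly times $\mathcal D(F)+\sum_v\omega(v)(f(v)-c)^2$. Apply the old variance inequality to $f$.

*Lower bound.* Given $f$ on the old network, choose for each $z$ a maximizing cell $e(z)$. Let $F(z)$ be the value of $f$ at one of its ends. At $z=\phi(v)$, cells not containing $v$ are more than $2t$ away, and edges at $v$ have height below $\omega(v)$. So $F(\phi(v))=f(v)$, and

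$$\sum_zW(z)(F(z)-c)^2\ge\sum_v\omega(v)(f(v)-c)^2.$$

It suffices to prove $\mathcal D(F)\le\mathrm{poly}\cdot\mathcal D_0(f)$.

Suppose $z,z'$ are neighbors, both of weight greater than $\rho^{-t}$. Then $S_{e(z)}$ and $S_{e(z')}$ contain points less than $2t$ apart. In one of the three positions both points have an exact codeword, so the two cells share an end. Let $\nabla_e$ be the increment of $f$ across $e$, taken to be zero for a vertex. Then

$$(F(z)-F(z'))^2\le2\nabla_{e(z)}^2+2\nabla_{e(z')}^2.$$

The points with $e(z)=e$ have total weight at most $2(m+1)\omega_e$. So these pairs contribute at most $\mathrm{poly}\cdot\mathcal D_0(f)$.

The other pairs contribute at most $m2^m\rho^{-t}(\max f-\min f)^2$. By connectivity, $(\max f-\min f)^2\le4^a\mathcal D_0(f)$. As $a\le m$, this contribution is at most $\mathcal D_0(f)$. □

## 4. Tiles

A *tile model* is a rectangular array of squares with at most six bits on each side. Adjacent squares share the bits on their common side. The weight is a product of positive factors, one for each square, depending only on the bits around that square.

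**PROPOSITION 4.1.** *The weight $W$ of Proposition 3.2 is imitated by a tile model of size poly in which every factor has logarithm $O(\log T)$ in absolute value. The outputs are $d$ of its bits.*

*Proof.* Choose an integer $R\le\mathrm{poly}$ so that $F=W^{1/R}$ takes values in $[\frac12,1]$. Choose $b=O(\log T)$ with $2^{-b}\le\eta/R$. There is a circuit of size poly which, given $z$ and $b$ fair coins, outputs one with chance

$$p(z)=2F(z)-1+O(2^{-b}).\tag{4.1}$$

It computes $2F(z)-1$ to $b$ digits and compares the result with the coins.

*One band.* Lay out this circuit in a rectangle of $s\le\mathrm{poly}$ tiles. Order the tiles row by row, reversing direction after each row. Each node of the circuit has a column, down which a data bit is passed. Two carry bits pass from each tile to the next in the ordering.

The first row loads $z$ and the coins from its upper side. Each gate then takes two rows: one collects its arguments in the carry bits, and the next deposits its value in its column. At the end the output is put in a carry bit, and its value on leaving the last tile is called $o$. Thus tile $i$ emits three bits $y_i$. Their correct value $g_i$ is a function of the bits entering that tile.

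Pass one further bit $c_i$ from each tile to the next. This bit is a switch. With $\varepsilon=\eta/(Rs)$ and $|\cdot|$ denoting Hamming distance, give the band the weight

$$3^{o}\prod_{i=2}^s\varepsilon^{|c_i-c_{i-1}|}\prod_{i=1}^s\varepsilon^{|y_i-c_ig_i|}.\tag{4.2}$$

A tile that is on prefers to compute correctly. A tile that is off prefers to emit zeros.

Fix $z$ and omit the factor $3^o$. What remains is $2^{b+1}(1+\varepsilon)^{4s-1}$ times the law of a sequential experiment. The coins and $c_1$ are fair. Each later bit takes its preferred value with chance $1/(1+\varepsilon)$.

With chance $1-O(s\varepsilon)$, all preferences are met. The band is then entirely on or entirely off, with equal chances. By (4.1), the sum of (4.2) over all bits except $z$ is

$$2^{b+1}(1+p(z))(1+O(s\varepsilon))=2^{b+2}F(z)\,(1+O(\eta/R)).\tag{4.3}$$

*The array.* Stack $R$ bands, each with its own coins, switches, data bits and carry bits. Number the horizontal lines of the array $0,\dots,H$. Put a string $z^j\in\{0,1\}^m$ in the first $m$ columns of line $j$. Each band reads the string on its upper line.

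Include a factor $\kappa$ for each disagreement between corresponding bits of consecutive strings, where

$$\kappa=\frac{\eta}{m(H+1)\Lambda}.$$

This is a tile model of the required kind. Its outputs are the first $d$ bits of $z^0$.

Let $D=\sum_j|z^j-z^{j+1}|$. By (4.3), the marginal weight of the strings is, up to a known factor and a factor $1+O(\eta)$,

$$W_1(z^0,\dots,z^H)=\kappa^{D}\prod_{j\text{ read by a band}}W(z^j)^{1/R}.\tag{4.4}$$

Every $z^j$ is within distance $D$ of $z^0$. So the product in (4.4) is at most $\Lambda^DW(z^0)$, and

$$W(z^0)\le\sum_{z^1,\dots,z^H}W_1\le(1+\kappa\Lambda)^{mH}W(z^0)\approx W(z^0).$$

This proves the claims about total weight and outputs. With Lemma 2.1(a),(b), it also gives the required lower bound on the new constant $P$.

*The upper bound for $W_1$.* Temporarily use *column moves*, which flip coordinate $i$ in all of $z^j,\dots,z^H$. There are $m(H+1)$ such moves. Each changes $D$ by at most one, and changes the product in (4.4) by a factor of at most $\Lambda$.

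If $D>0$, some column move removes a disagreement. It multiplies the weight by at least $1/(\kappa\Lambda)\ge4m(H+1)$. The states with $D=0$, joined by the moves with $j=0$, form a copy of the network $W$. By Lemma 2.2, the constant for column moves is at most $8+3P(W)$.

Now perform each column move one bit at a time, starting at line $H$. Every intermediate state is itself one column move from the start, so it has at least $\kappa/\Lambda$ times the starting weight. A single-bit edge occurs in at most $2(H+1)$ of these paths, and each path has length at most $H+1$. Therefore

$$P(W_1)\le2(H+1)^2\frac{\Lambda}{\kappa}\,(8+3P(W)).$$

*The upper bound for the array.* Apply Lemma 2.3, with the strings visible and the remaining bits of each band as one hidden group. A visible bit that no band reads is a block by itself, with constant at most one. Any other block consists of one visible bit and one group.

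Up to normalization and a factor in $[\kappa^2,3]$, the conditional law of such a block is the sequential experiment above, preceded by a fair choice of the visible bit. Order the bits as follows: the visible bit, the coins, then $c_1,y_1,c_2,y_2,\dots$.

Complete any initial segment by zeros. This involves at most $b+2$ fair choices. It violates at most three preferences in the current tile, and at most one in turning off the switch. After that, zeros are preferred. The completion therefore has conditional probability at least

$$2^{-b-2}\varepsilon^4(1+\varepsilon)^{-4s}\ge1/\mathrm{poly}.$$

Lemmas 2.4(a) and 2.1(a) give $Q\le\mathrm{poly}$, which completes the proof. □

Since a tile has bounded size, an equilibrium encoding like those of [9] can now be applied to each tile separately.

**PROPOSITION 4.2.** *The tile model is imitated by an Ising model of size poly and strength $O(\log T)$. The outputs are $d$ of its spins.*

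*Proof.* Add free bits so that every tile has exactly $24$ boundary bits $x$. Fix a circuit of AND and NOT gates computing all the indicators $y_{x'}=1\{x=x'\}$. Draw it inside a square, with the inputs in their prescribed places on the boundary. Crossings can be removed using the planar crossover circuit of [16].

Give each AND gate its own copies $u,v$ of its arguments, an output $y$, and the penalty

$$3y+uv-2uy-2vy.$$

This vanishes if $y=uv$ and is at least one otherwise. Use $(u-v)^2$ for a wire and $(u+v-1)^2$ for a NOT gate.

The resulting interaction graph is planar. In a sufficiently fine square grid, represent its vertices by disjoint connected sets, tied together by wire penalties. Penalize unused interior sites unless they vanish. We obtain a fixed patch of lattice and a nonnegative integer penalty $\mathcal E$ with only one-site and nearest-neighbor terms. For each $x$, exactly one interior configuration has $\mathcal E=0$, and it displays the correct indicators.

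For a tile with factor $e^{g(x)}$, give its patch the weight

$$\exp\Big(\sum_{x'}g(x')y_{x'}-A\mathcal E\Big).$$

Take $A$ to be a sufficiently large multiple of $\log T$. The sum over the interior is then $e^{g(x)}$, with relative error at most $\eta$ divided by the number of tiles. Join the patches along their boundary bits, leaving the other sites on the dividing lines free.

The marginal weight of the boundary bits is thus correct, up to a known factor and a factor $1+O(\eta)$. Lemma 2.1 gives the lower bound on $P$. For the upper bound use Lemma 2.3, with the interiors as hidden groups. Blocks have bounded size and weight ratios at most poly, so $Q\le\mathrm{poly}$. Free sites are covered by Lemma 2.1(c). □

## 5. Strips

It remains to reduce the strength from $O(\log T)$ to $\beta$. By decreasing $\beta$ slightly, assume it is rational. We use two facts about the zero-field ferromagnet with coupling $\beta>\beta_c$ and free boundary.

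(i) Let $\lambda_0>\lambda_1\ge\lambda_2\ge\cdots>0$ be the eigenvalues of the symmetric transfer matrix of a strip with $\ell$ rows. There is $c>0$ such that, for all large $\ell$,

$$\lambda_1/\lambda_0\ge1-e^{-c\ell},\qquad\lambda_2/\lambda_0\le e^{-c}.$$

This follows from the exact diagonalization in [1], [2]. One single-particle energy is exponentially small, and the others are bounded away from zero.

(ii) In the half-plane, the correlation of two boundary spins has a positive limit as their distance tends to infinity [17].

**LEMMA 5.1.** *There are constants $0<\alpha_0<\alpha_1<1$ such that, for each large $\ell$, some $\alpha\in[\alpha_0,\alpha_1]$ has the following property. In a rectangle with $\ell$ rows and $\ell'$ columns, mark sites in the top and bottom rows. Suppose their columns are at least $\ell^2$ from each other and from the ends. Then the joint law of the marked spins satisfies*

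$$\Pr(\xi)=\frac12\sum_{S=\pm1}\prod_j\frac{1+\alpha S\xi_j}{2}+O(\ell'e^{-c\ell}).\tag{5.1}$$

*Proof.* Normalize the transfer matrix $M$ so that $\lambda_0=1$, and let $\varphi_i$ be orthonormal eigenvectors. The first two eigenvalues are simple. The vector $\varphi_0$ is positive and even under reversal of all spins. Let $\sigma$ be multiplication by the top spin. Choose the sign of $\varphi_1$ so that $\alpha=\langle\varphi_0,\sigma\varphi_1\rangle\ge0$.

In the infinite strip, two top spins at distance $t$ have correlation

$$\sum_i\langle\varphi_0,\sigma\varphi_i\rangle^2\lambda_i^t\le\alpha^2+e^{-ct}.$$

By Griffiths' inequality, this correlation increases to its half-plane value as $\ell\to\infty$. Fact (ii), with $t$ large and fixed, gives $\alpha\ge\alpha_0>0$. In particular $\varphi_1$ is odd. If $\Pi$ projects onto the span of $\varphi_0,\varphi_1$, then $\Pi\sigma\Pi$ is $\alpha$ times the map exchanging them. By reflection, the same holds for the bottom spin, with coefficient $\pm\alpha$.

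Write a moment of the marked spins as a product of powers of $M$ and spin operators, between two boundary vectors. Each boundary vector is positive and even, and its entries have ratios $e^{O(\ell)}$. Scale it to have inner product one with $\varphi_0$. Its norm is then $e^{O(\ell)}$, and it is orthogonal to $\varphi_1$. After at least $\ell^2$ applications of $M$, it is within $e^{O(\ell)-c\ell^2}$ of $\varphi_0$.

For the interior powers, $\|M^t-\Pi\|\le te^{-c\ell}+e^{-ct}$. All the operators have norm at most one, so the errors add. Up to $O(\ell'e^{-c\ell})$, each even moment is therefore the product of the corresponding coefficients. Odd moments vanish.

A top spin and a bottom spin are nonnegatively correlated, so the bottom coefficient is $+\alpha$. The conditional mean of a boundary spin, given all others, is at most $\tanh3\beta$ in absolute value. Hence $\alpha^2\le\tanh3\beta+o(1)$, which gives $\alpha_1$. Finally, recover the probabilities from the moments by Fourier inversion. □

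**PROPOSITION 5.2.** *An Ising model of size poly and strength $A=O(\log T)$, with spins as outputs, is imitated by one of strength $\beta$, with majority signs of disjoint sets as outputs.*

*Proof.* Write $S_u$, $J_{uv}$ and $h_u$ for the spins, couplings and fields of the given model. Let $n_0$ be its number of sites. Choose an odd integer $K$ to be a sufficiently large multiple of $\log T$, up to rounding. Then choose $\ell$ to be a sufficiently large multiple of $K$.

Replace each site by a ferromagnetic *brick* with coupling $\beta$. It has $\ell$ rows and an even number $\ell'=O(K\ell^2)$ of columns. Put the brick for $(i,j)$ at height $(i+j)\ell$ and horizontal position $(i-j)\ell'/2$. Bricks of neighboring sites then share half of a long side.

On each brick mark at most $6K$ *terminals*, spaced as in Lemma 5.1. They are used as follows.

- Neighboring bricks $u,v$ have $K$ pairs of facing terminals. Each pair has coupling $\gamma_{uv}$, where $\alpha^2\tanh\gamma_{uv}=\tanh(J_{uv}/K)$.
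- Each brick has $K$ terminals with field $\gamma_u$, where $\alpha\tanh\gamma_u=\tanh(h_u/K)$.
- Each brick has $K$ further terminals, whose majority is called its sign.

All other fields, and all other couplings between bricks, are zero. Complete the rectangle with free sites. For $K$ large enough, all the $\gamma$'s are at most $\beta/2$ in absolute value.

The transfer matrices have order $2^\ell\le\mathrm{poly}$. So $\alpha$, the $\gamma$'s and the partition function of a brick can be computed to any inverse polynomial accuracy in time poly. Rounding costs a factor $1+O(\eta)$ in all weights.

The main term of (5.1) is at least $((1-\alpha_1)/2)^{6K}$. By the choice of $\ell$, the relative error in (5.1) is at most $\eta/n_0$. Up to a known factor and a factor $1+O(\eta)$, the marginal weight of all terminals is therefore the sum over $S$ of

$$\widetilde W(S,\xi)=\prod_u\prod_{j\in u}\frac{1+\alpha S_u\xi_j}{2}\ \prod_{\text{pairs}}e^{\gamma_{uv}\xi_j\xi_{j'}}\prod_{\text{field terminals}}e^{\gamma_u\xi_j}.\tag{5.2}$$

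Sum (5.2) over $\xi$ instead. A facing pair contributes

$$\cosh\gamma_{uv}+\alpha^2S_uS_v\sinh\gamma_{uv}=\frac{\cosh\gamma_{uv}}{\cosh(J_{uv}/K)}\,e^{J_{uv}S_uS_v/K}.$$

Field terminals are similar. Thus the marginal weight of $S$ is a known multiple of the given Ising weight. This proves the claim about total weight.

Under (5.2), the sign of brick $u$ is $S_u$, reversed independently with a chance $\varepsilon\le e^{-K\alpha_0^2/2}$. Flipping one $S_u$ changes its marginal weight by a factor of at most $e^{10A}$. Hence the law of the signs has a ratio to the law of $S$ between $(1-\varepsilon)^{n_0}$ and $(1+\varepsilon e^{10A})^{n_0}$. Both are $1+O(\eta)$ by the choice of $K$.

This proves the claim about outputs. One spin flip changes at most one sign, so Lemma 2.1 also gives the lower bound on the new $P$.

For the upper bound, first apply Lemma 2.3 to (5.2). The $S_u$ are visible. Each facing pair, and each unpaired terminal, is a hidden group. A block is an Ising model with $O(K)$ bonds of bounded strength, since $\alpha\le\alpha_1$. Lemma 2.4(b) gives $Q\le\mathrm{poly}$. So $1+P(\widetilde W)$ is at most poly times its value for the given model. Lemma 2.1 transfers this bound to the marginal of $\xi$ under (5.2), and then to the true law of the terminals.

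Apply Lemma 2.3 once more, now with the terminals visible and the rest of each brick hidden. Each block lies in one brick. When it is ordered column by column, at most $\ell+1$ bonds cross any cut. Lemma 2.4(b) gives $Q\le\ell\ell'e^{4\beta(\ell+1)}\le\mathrm{poly}$. □

*Proof of Theorem 1.1.* Combine Propositions 3.1, 3.2, 4.1, 4.2 and 5.2. The errors add to $O(T^{-2})$, which gives (a) and (b). Part (c) follows from (2.1), since relaxation times are at least $\frac12$. □

**REMARK 5.3.** Some restriction on $\beta$ is needed. If $4\tanh\beta<1$, Dobrushin's condition gives $\tau_\nu=O(n)$ for every model of strength $\beta$. Part (c) then fails for exponentially slow chains. We do not prove that $\beta_c$ is the exact threshold when both signs of coupling and fields are allowed.

## 6. Importance sampling

*Proof of Corollary 1.2.* Write $X(r),Y(r)$ for the output on the coins $r\in\{0,1\}^k$. Let $a\in[N\,EY,2N\,EY]$ be the given power of two. The function $(y-N\,EY)_+$ is superadditive for $y\ge0$. Applying this to the sum of $N$ weights gives

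$$E(Y-a)_+\le E(Y-N\,EY)_+\le E(\bar Y-EY)_+\le\theta\,EY.$$

Give the state $(X(r),r)$ the weight $\min(Y(r),a)$, and give all other pairs weight zero. Call the normalized law $\pi'$. Truncation removes at most a fraction $\theta$ of the mass, so the first coordinate under $\pi'$ is within $\theta$ of $\pi$.

Propose fresh coins $r'$ and use the involution

$$\big((X(r),r),r'\big)\longmapsto\big((X(r'),r'),r\big),$$

extended by the identity. This is an independence sampler of size poly. As in [15], its transition matrix satisfies

$$M(u,v)\ge\frac{E\min(Y,a)}{a}\,\pi'(v)\ge\frac{\pi'(v)}{4N}.$$

Thus $\tau\le4N$. Apply Theorem 1.1 and keep the first $d$ outputs. □

We now state the assumption in Corollary 1.3; see [12]. A *bilinear group generator*, on input $1^\lambda$, produces groups $G_1,G_2,G_3$ of a common $\lambda$-bit prime order $p$, with generators, and a nondegenerate bilinear map $G_1\times G_2\to G_3$. Elements have unique encodings. Generation, membership tests, group operations and the bilinear map all take polynomial time. We write the groups additively.

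The *symmetric external Diffie–Hellman assumption* (SXDH) says that some such generator has the following property in both $G_1$ and $G_2$. For uniform $a,b,c\in\mathbb F_p$ and the generator $g$, polynomial-time tests distinguish $(g,ag,bg,abg)$ from $(g,ag,bg,cg)$ only with advantage smaller than every inverse power of $\lambda$.

The proof below uses the familiar cryptographic devices of hidden rank and orthogonal subspaces; compare [18], [19].

*Proof of Corollary 1.3.* For a matrix $U$ over $\mathbb F_p$, let $[U]_i$ be its entrywise encoding in $G_i$. Let $\mathcal P_{ij}$ be the law of $([U]_1,[V]_2)$, where $(U,V)$ is uniform among pairs of $3\times2$ matrices with

$$\operatorname{rank}U=i,\qquad\operatorname{rank}V=j,\qquad U^{\mathsf T}V=0.$$

We first show that $\mathcal P_{21}$ and $\mathcal P_{12}$ are indistinguishable. A Diffie–Hellman challenge in $G_1$ encodes the matrix $\left(\begin{smallmatrix}1&a\\ b&c\end{smallmatrix}\right)$. Multiply it by a uniform nonzero scalar and call the result $D$. Up to $O(1/p)$ in total variation, $D$ is uniform of rank one if $c=ab$, and uniform of rank two if $c$ is independent.

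Choose $V$ uniformly of rank one, and a $3\times2$ basis matrix $B$ for the plane orthogonal to it. Then $([BD]_1,[V]_2)$ is computable from the challenge. Up to the same error, its law is $\mathcal P_{11}$ in the first case and $\mathcal P_{21}$ in the second. The same argument in $G_2$ compares $\mathcal P_{11}$ with $\mathcal P_{12}$.

Given a sample from $\mathcal P_{21}$ or $\mathcal P_{12}$, put

$$\mathcal X=\{[x]_1:\ x\in\mathbb F_p^3,\ V^{\mathsf T}x=0\}.$$

The bilinear map tests membership in $\mathcal X$. In both cases $\mathcal X$ is the group generated by the columns of $[U]_1$. Its order is $p^2$ in the first case and $p$ in the second.

List the multiples of these columns by $2^j$, $0\le j<\lambda$. Pad the list with zeros to a length $L\le4\lambda$ that is a power of two. Every element of $\mathcal X$ is the sum of a sublist.

Consider the walk that adds or subtracts a random entry $g_i$. It is a Metropolis scheme of size $\lambda^{O(1)}$, with $w=1_{\mathcal X}$ and $\iota(x,i,\pm)=(x\pm g_i,i,\mp)$. For independent uniform $x,y\in\mathcal X$, Cauchy–Schwarz and translation invariance give

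$$\operatorname{Var}f=\tfrac12E(f(x+y)-f(x))^2\le\frac L2\sum_iE(f(x+g_i)-f(x))^2.$$

Hence $\tau\le L^2$ in both cases.

Theorem 1.1 gives an Ising model on $n_0=\lambda^{O(1)}$ sites with polynomial relaxation time. Its spin-flip chain is lazy and $\min\nu\ge e^{-O(n_0)}$. So its mixing time $t_0$ is polynomial too.

Place $R$ uncoupled copies side by side, and put $n=Rn_0$. After $O(Rt_0\log R)$ steps, with probability at least $7/8$, every copy has been selected at least $t_0\lceil\log_2(8R)\rceil$ times. Given the selections, the copies are independent, and on this event each is within $1/(8R)$ of stationarity. The mixing time is thus $O(Rt_0\log R)$.

Take $R$ to be a sufficiently high power of $\lambda$. Then the mixing time is at most $n^{1+\epsilon}$, and $n^{1-\epsilon}\le R$. An estimate of the log partition function within $n^{1-\epsilon}$ would determine $\log|\mathcal X|$ within $2$, by Theorem 1.1(b). It would therefore distinguish $\mathcal P_{21}$ from $\mathcal P_{12}$, contrary to SXDH. □

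**REMARK 6.1.** (a) In Corollary 1.2, $N$ may be exponentially large while the lattice remains of polynomial size. The corollary makes no claim about a particular Metropolis chain on the original space.

(b) The reduction from counting to sampling in [13] requires samples from conditional distributions as well. Corollary 1.3 assumes rapid mixing only for the model presented, so the two results are consistent.
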